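# One Dendrogram for Every $k$: Nested Correlation $k$-Clustering in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation $k$-clustering asks for a partition of a graph into at most $k$ clusters with the fewest disagreements. Derakhshan, Ghasemi, Rajaraman, Wasim and Wilson recently gave an $O(\log^4 n)$-competitive online algorithm for random vertex arrivals, for one value of $k$ fixed in advance. We ask whether the choice of $k$ can be postponed. The algorithm must then irrevocably build a single **dendrogram** whose $k$th level is a good $k$-clustering for every $k$.

We first show that nesting costs only a constant factor offline. Our main result is that the optimal **online** competitive ratio at level $k$ is $\Theta(\log^2 k)$. The algorithm works on all graphs and knows neither $k$ nor $n$, and its ratio improves on the published bound even for a single known $k$. More generally, we compare level $K$ with the best $k$-clustering for all $K\ge k$. Beyond the cost of the classic Pivot algorithm, level $K$ pays $O\big(\frac kK\log^2\frac{eK}{K-k+1}\big)$ times that optimum. This is tight for every pair $(k,K)$.

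## 1 Introduction

In correlation clustering (CC), introduced by Bansal, Blum and Chawla [BBC04], the edges of a graph mark similar pairs of items and the non-edges mark dissimilar pairs. A partition pays one *disagreement* for each edge it cuts and for each non-edge inside a cluster. In correlation $k$-clustering ($k$-CC), the partition may have at most $k$ clusters.

Derakhshan et al. [DGR+26] initiated the online study of $k$-CC. Vertices arrive in uniformly random order, and each must be placed permanently on arrival. Without a bound on the number of clusters, the Pivot algorithm [ACN08] is 3-competitive. With the bound, they prove a ratio of $O(\log^4 n)$ on general graphs and $O(\log^3 n)$ on disjoint cliques. They also prove a lower bound of $\Omega(\log k)$, which rises to $\Omega(\log^2k)$ for algorithms that never split a clique.

Their algorithms need $k$ from the start. However, a budget on the number of clusters may be set after the data has arrived, or may be revised later. One could run a separate copy of the algorithm for each $k$, but the outputs would be unrelated, and changing the budget by one could regroup many items. The standard remedy is a dendrogram, in which raising the budget splits one cluster and lowering it merges two.

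Online, a dendrogram leaves very little freedom. On disjoint cliques, the first vertex of a new clique must pick one earlier clique and follow it on all coarser levels. That one choice has to balance the load on all of those levels, and it is made before the size of either clique is known. This leads to our question.

> *Can a single dendrogram, built online in random order, be competitive for correlation $k$-clustering for every $k$? If so, with what ratio?*

### 1.1 Our Results

A *hierarchy* is a sequence of partitions $\mathcal C_1,\mathcal C_2,\dots$ of the vertex set, where $\mathcal C_k$ has at most $k$ clusters and $\mathcal C_{k+1}$ refines $\mathcal C_k$. We write $\mathrm{OPT}_k$ for the optimal $k$-CC cost, with no nesting constraint, and $\mathrm{OPT}_\infty$ for the optimal CC cost.

**Offline Approximation.** Good hierarchies exist and are easy to compute (Section 3).

**Theorem 1.** *From an $\alpha$-approximate CC solution one can compute, in polynomial time, a hierarchy with $\mathrm{Cost}(\mathcal C_k)\le(2+3\alpha)\mathrm{OPT}_k$ for every $k$.*

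**Lower Bound for Online Algorithms.** A user of a dendrogram can always take a few more clusters, so we compare level $K$ with $\mathrm{OPT}_k$ for all $K\ge k$. The answer is governed by
$$\varphi(k,K)=\frac kK\,\ln^2\frac{eK}{K-k+1}.$$

**Theorem 2.** *For all $1\le k\le K$ there is an instance of disjoint cliques with $\mathrm{OPT}_k>0$ on which the following holds. Every randomized online hierarchy that has a finite competitive ratio at each level satisfies $\mathbb E[\mathrm{Cost}(\mathcal C_K)]=\Omega(\varphi(k,K))\cdot \mathrm{OPT}_k$.*

We observe in Section 4 that nesting forbids splitting cliques. Given this, the case $K=k$ is Theorem 3 of [DGR+26]. We extend their construction to all $K$.

**Online Competitive Algorithm.** Our main result, proved in Section 5, is that one randomized algorithm matches all of these lower bounds at once.

**Theorem 3.** *The online algorithm EpochPivot, which has no parameters, builds a hierarchy such that for every graph and all $1\le k\le K$,*
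$$\mathbb E[\mathrm{Cost}(\mathcal C_K)]\le 3\,\mathrm{OPT}_\infty+O(\varphi(k,K))\cdot\mathrm{OPT}_k .$$

In particular, the same dendrogram has all of the following guarantees, for every $k$ and every $0<\varepsilon\le 1/2$.

| Level used | Ratio against $\mathrm{OPT}_k$ |
|---|---|
| $k$ | $O(\log^2(2k))$, optimal up to a constant |
| $\lceil(1+\varepsilon)k\rceil$ | $O(\log^2(1/\varepsilon))$, optimal up to a constant when $\varepsilon\ge 1/k$ |
| $O(k/\varepsilon)$ | $3+\varepsilon$ |

The first row improves both upper bounds of [DGR+26] and removes their dependence on $n$. It also shows that their $\Omega(\log^2k)$ bound for algorithms that do not split cliques is tight. We make no claim of optimality among algorithms that serve one known $k$ and may split cliques.

In Theorem 3 the level may depend on the graph. It may also depend on the arrival order and on the algorithm's coins, at the price of one more logarithm.

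**Corollary 4.** *EpochPivot satisfies $\mathbb E\big[\max_k \mathrm{Cost}(\mathcal C_k)/(\mathrm{OPT}_k\ln^2(ek))\big]=O(\log n)$, where the maximum is over all $k$ with $\mathrm{OPT}_k>0$.*

### 1.2 Related Work

**Correlation clustering and $k$-clustering.** The approximation ratio for CC was recently lowered to $1.387$ [GS26], and then to slightly below $4/3$ [CLP27]. With the latter, the factor in Theorem 1 is below 6. Giotis and Guruswami [GG06] gave a PTAS for $k$-CC with constant $k$. For any single $k$, [DGR+26] obtain the ratio $1+2\alpha+O(\varepsilon)$.

**Nested clusterings.** Hierarchies that are approximately optimal at every level are well studied for metric objectives such as $k$-center and $k$-median [DL05, LNRW10, AR22]. We know of no such result for $k$-CC. The problem called hierarchical correlation clustering [CDK+21] is different: it has one input graph per level and does not bound the number of clusters.

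**Online setting.** Under adversarial arrivals the competitive ratio of CC is $\Theta(n)$ [MSS10], although a constant is possible with metric weights [DMN26]. Incremental tree-building methods for point sets, such as [KMKM17], repair the tree by rotations, which our model forbids. Ackerman and Dasgupta [AD14] showed that extra clusters help in a different incremental model.

The closest work is [DGR+26], and we use several of its ideas. We assign whole pivot clusters, place late pivots at random, and compare with the clique instance formed by the pivot clusters. We also split time dyadically and count the disagreements of an optimal solution that have one or two early endpoints. The new ingredients are a parent rule that serves all levels, and the threshold argument of Sections 5.3.2 and 5.3.4.

## 2 Technical Overview

**Online hierarchies.** The graph $G=(V,E)$ is fixed, and its $n$ vertices arrive in uniformly random order. Each arrival reveals its edges to earlier vertices and nothing else. The algorithm must then place it permanently in an old or new cluster on every level, so that the levels form a hierarchy. As in [DGR+26], competitive ratios have no additive term.

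**Pivot.** An arriving vertex with no adjacent pivot becomes a *pivot* and starts a *pivot cluster*. Any other vertex joins the pivot cluster of its earliest adjacent pivot. A vertex is *uncovered* as long as it is neither a pivot nor adjacent to one.

### 2.1 One Parent for All Levels

Our algorithm gives each new pivot an earlier pivot as its parent. Level $K$ merges every pivot cluster after the $K$th into that of its parent.

Scale time to $[0,1]$ and suppose that $u$ vertices are uncovered at time $t$. The pivots that arrived during $[t/2,t)$ make good parents for two reasons. First, there are $\Omega(tu)$ of them, so spreading the uncovered vertices over them adds only $O(1/t)$ to each. Second, they arrived late, so their own clusters exceed $1/t$ by at most a logarithmic factor. This is a form of the sparsification property of Pivot [ACG+15]. Neither reason depends on the level, so one random choice among these pivots serves all levels.

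### 2.2 Removing the Dependence on $n$

If pivot $K+1$ arrives at time $t$, the merges at level $K$ cost about $u/t$ times a logarithm. Bounding the expectation of this separately for each dyadic value of $t$ loses a factor of $\log n$. The loss is hard to avoid directly, because moving one vertex in the order can change many pivots.

We instead use the first time $\sigma$ at which *any* independent set of size $K+1$ has arrived. This is no later than pivot $K+1$, and the uncovered vertices can already be charged to the optimum at time $\sigma$. Moreover, $\sigma$ is the hitting time of a monotone property. By the argument of Bollobás and Thomason [BT87], it is concentrated on a constant number of dyadic scales. This remains true when we condition on the rare event that a given disagreement arrives early.

### 2.3 Preliminaries

**Fact 2.1** ([ACN08]). *In random order, the pivot clusters have expected cost at most $3\,\mathrm{OPT}_\infty$.*

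**Fact 2.2** ([DGR+26, Lemma 3.1]). *A graph of disjoint cliques has an optimal $k$-clustering that splits no clique.*

**Fact 2.3** (Chernoff Bound). *If $B$ is binomial or Poisson with mean $\mu$, then $\Pr[B\le x]\le e^{x-0.63\mu}$ and $\Pr[B\ge x]\le e^{2\mu-x}$ for all real $x$.*

Fact 2.3 is Markov's inequality applied to $e^{-B}$ and $e^{B}$.

For a partition $\mathcal P$, let $\mathcal J$ be the graph whose components are cliques on the parts of $\mathcal P$. For a coarsening $\mathcal C$ of $\mathcal P$, let $\mathrm{Merge}(\mathcal C)$ count the pairs that are together in $\mathcal C$ but not in $\mathcal P$. This is the cost of $\mathcal C$ on $\mathcal J$. Since $G$ and $\mathcal J$ differ on exactly $\mathrm{Cost}(\mathcal P)$ pairs,
$$\mathrm{Cost}(\mathcal C)\le \mathrm{Cost}(\mathcal P)+\mathrm{Merge}(\mathcal C),\qquad \mathrm{OPT}_k(\mathcal J)\le \mathrm{OPT}_k+\mathrm{Cost}(\mathcal P).\tag{1}$$

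## 3 Constant-Approximation for Offline Hierarchies

Start from the $\alpha$-approximate partition $\mathcal P$ and repeatedly merge the two smallest blocks. This is Huffman's rule, which [CGV18] also use for balancing under an entropy objective. Let $\mathcal C_k$ be the partition with $k$ blocks, and let $\mathcal C_k=\mathcal P$ for $k\ge|\mathcal P|$.

**Lemma 3.1.** *For every $k$, $\mathrm{Merge}(\mathcal C_k)\le 2\,\mathrm{OPT}_k(\mathcal J)$.*

*Proof.* Assume $k<|\mathcal P|$. Let $\beta$ be the larger of the two sizes merged in the step that produces $\mathcal C_k$. The sizes selected by Huffman's rule are nondecreasing. Hence every block selected so far has size at most $\beta$, and every block of $\mathcal C_k$ has size at least $\beta$.

For a part of $\mathcal P$ of size $n_i$, put $x_i=\min(n_i,\beta)$. For a set $B$ of parts, put $\delta(B)=\sum_{i\in B}(\beta x_i-x_i^2/2)-\beta^2/2$. The cost of merging $B$ is
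$$c(B)=\sum_{\{i,j\}\subseteq B}n_in_j\ \ge\ \sum_{\{i,j\}\subseteq B}x_ix_j=\delta(B)+\tfrac12\Big(\sum_{i\in B}x_i-\beta\Big)^2 .\tag{2}$$
The sum of $\delta(B)$ takes the same value $\Delta$ on every grouping of the parts into $k$ possibly empty sets. By Fact 2.2, $\mathrm{OPT}_k(\mathcal J)\ge\Delta$.

It remains to show that $c(B)\le2\delta(B)$ for each block $B$ of $\mathcal C_k$. If $B$ is a single part, both sides are zero. Otherwise (2) is an equality. Write the size of $B$ as $\beta+y$ with $y\ge0$. The two blocks that formed $B$ have size at most $\beta$, so both have size at least $y$. Thus $c(B)\ge y^2$, and $\delta(B)=c(B)-y^2/2\ge c(B)/2$. ∎

*Proof of Theorem 1.* By (1) and Lemma 3.1, $\mathrm{Cost}(\mathcal C_k)\le 2\,\mathrm{OPT}_k+3\,\mathrm{Cost}(\mathcal P)\le(2+3\alpha)\mathrm{OPT}_k$. ∎

## 4 Lower Bound for Online Hierarchies

**Lemma 4.1** (Hierarchies Do Not Split Cliques). *Suppose an online hierarchy has a finite competitive ratio at each level. On an instance of $\ell$ disjoint cliques, almost surely none of $\mathcal C_1,\dots,\mathcal C_\ell$ splits a clique.*

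*Proof.* Since $\mathrm{OPT}_\ell=0$, level $\ell$ is almost surely the partition into cliques. The lower levels are coarsenings of it. ∎

*Proof of Theorem 2.* Let $g=K-k+1$, and let $c_0$ be a large constant.

**Case 1: $k<c_0g$.** Then $K/g=O(1)$, so $\varphi(k,K)=O(k/K)$. Take $2K$ isolated vertices. Every $K$-clustering costs at least $K$, while a balanced $k$-clustering costs at most $2K^2/k$. The ratio is at least $k/(2K)$.

**Case 2: $k\ge c_0g$.** Let $a=k-10g$, and let $s$ be the least integer with $a4^{-s}\le g$. Then $a4^{-s}>g/4$ and $s=\Theta(\ln(eK/g))$. We choose $c_0$ so that $s\ge220$. The instance has $a$ *large* cliques of size $s$ and $20g$ singletons. Pairing the singletons shows that $0<\mathrm{OPT}_k\le10g$.

Generate the order from independent uniform arrival times in $[0,1]$, and stop at time $3/4$. We use two estimates.

- The expected number of cliques with no arrival is $a4^{-s}+5g\le6g$. By Markov's inequality, there are fewer than $8g$ of them with probability at least $1/4$. In that case at least $k+2g\ge K+g$ cliques have appeared.
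- The number of large cliques with exactly one arrival is binomial with mean $3sa4^{-s}\ge165g$. By Chebyshev's inequality, it is at least $80g$ with probability at least $7/8$.

So with probability at least $1/8$, the revealed graph has at least $K+g$ components and at least $80g$ isolated vertices. Condition on such a revealed graph, with its vertices named by their positions in the order, and on the algorithm's coins. This determines $g$ distinct pairs of components that share a cluster at level $K$.

A component with two or more vertices belongs to a large clique. Permuting the arrival times of the isolated vertices does not change what is revealed. Hence each isolated vertex is a true singleton with conditional probability at most $20g/80g=1/4$. Each of the $g$ pairs therefore consists of two large cliques with probability at least $1/2$. By Lemma 4.1, such a pair eventually costs $s^2$. We conclude that
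$$\mathbb E[\mathrm{Cost}(\mathcal C_K)]\ge \frac{gs^2}{16}\ge \frac{s^2}{160}\,\mathrm{OPT}_k. \qquad ∎$$

This proof uses the fact that the levels are fixed online. We leave open the optimal ratio when only the tree is fixed online and any $k$ subtrees partitioning $V$ may be chosen at the end. The upper bound of Theorem 3 applies there as well.

## 5 Optimal Competitiveness for General Graphs

### 5.1 The EpochPivot Algorithm

Number the pivots $1,2,\dots$ in order of arrival, and let $P_j$ be the pivot cluster of pivot $j$.

> **Algorithm EpochPivot.** Set $\Gamma_0=0$. When the $i$th vertex $v$ arrives:
>
> 1. Let $\Gamma_i$ be $\Gamma_{i-1}$ plus an independent exponential variable of mean 1. The *epoch* of $v$ is $r=\lfloor\log_2\Gamma_i\rfloor$.
> 2. Place $v$ in a pivot cluster $P_j$ as Pivot does.
> 3. If $v$ is a new pivot and $j\ge2$, choose its parent $\pi(j)<j$:
>    - (a) If epoch $r-1$ contains pivots, choose one of them uniformly at random.
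>    - (b) Otherwise, if $j$ is not the first pivot of epoch $r$, choose that first pivot.
>    - (c) Otherwise call $j$ an *orphan*, and choose the earlier pivot whose pivot cluster currently has the fewest vertices. Break ties by index.
> 4. On each level $K$, place $v$ in the cluster labeled by the first term of $j,\pi(j),\pi(\pi(j)),\dots$ that is at most $K$.

Level $K$ is obtained from level $K+1$ by merging cluster $K+1$, if it exists, into cluster $\pi(K+1)$. The output is therefore a hierarchy.

### 5.2 Preliminaries: Definitions and Notation

Fix $k\le K$, and put
$$h=K-k,\qquad L=\ln\frac{eK}{h+1}\ge1 .$$
Fix an optimal $k$-clustering. We call its clusters *optimal clusters* and its $\mathrm{OPT}_k$ disagreeing pairs *mistakes*. Let $\mathcal P$ be the partition into pivot clusters, and let $\mathcal J$ be its clique instance.

Pivots are pairwise nonadjacent. So if $G$ has no independent set of size $K+1$, then $\mathrm{Merge}(\mathcal C_K)=0$. We assume from now on that it has one.

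Give the $i$th vertex the *arrival time* $\Gamma_i/\Gamma_{n+1}$, where $\Gamma_{n+1}$ is one further step of the clock. These ratios are distributed as uniform order statistics and are independent of $\Gamma_{n+1}$. We fix $\Gamma_{n+1}$ throughout. Then the arrival times $(t_v)_{v\in V}$ are independent and uniform in $[0,1]$. Epoch $r\in\mathbb Z$ is the fixed interval $[\theta_r,2\theta_r)$, where $\theta_r=2^r/\Gamma_{n+1}$.

**Definition 5.1.** The following are functions of the arrival times.

| Symbol | Meaning |
|---|---|
| $V(t)$ | the vertices that arrive strictly before time $t$ |
| $\tau_j,\ w_j$ | the arrival time of pivot $j$ and the final size of $P_j$ |
| $w(H)$ | $\sum_{j\in H}w_j$, for a set $H$ of pivots |
| $u(t)$ | $\sum_{j:\tau_j\ge t}w_j$, the number of vertices uncovered just before time $t$ |
| $N_r$ | the number of pivots in epoch $r-1$ |

The first $K$ pivots are the *roots*. When there are more than $K$ pivots, we let $U=\sum_{j>K}w_j$ and $b=\min_{i\le K}w_i$, and we let $r_0$ be the epoch of pivot $K+1$.

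**Definition 5.2** (Robust Norm). For a nonnegative function $Z$ of the arrival times, let $\|Z\|_p$ be the supremum of $\mathbb E[Z^p\mid (t_v)_{v\in A}]^{1/p}$. The supremum is over all sets $A$ of at most two vertices and all distinct values in $(0,1)$ of their arrival times.

This norm inherits the inequalities of Minkowski and Hölder. Below, $p$ is a fixed positive integer, and hidden constants depend only on $p$. We need only $p\le 8$.

### 5.3 Analysis of EpochPivot

We first bound three kinds of random fluctuation in the robust norm. We then bound the merging cost for fixed arrival times in terms of these fluctuations and the early mistakes. Finally, we take expectations.

#### 5.3.1 Bounds on Fluctuations

In each of the next three proofs, a set $A$ of at most two vertices and its arrival times are fixed.

**Lemma 5.3** (There Are Enough Parents). *Let $Y_r=1+\theta_r\,u(\theta_r)/(N_r+1)$. Then $\|Y_r\|_p=O(1)$.*

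*Proof.* Write $\theta=\theta_r$. If $\theta>1$ then $Y_r=1$, so assume $\theta\le1$. Let $y\ge10$ and let $i\ge0$ be an integer.

At time $t$, each uncovered vertex outside $A$ arrives at rate $1/(1-t)\ge1$, and it becomes a pivot if it does. So as long as $u(t)\ge y(i+1)/\theta$, the arrivals of pivots dominate a Poisson process of rate $y(i+1)/\theta-2$. Over epoch $r-1$, which has length $\theta/2$, that process has mean at least $y(i+1)/2-1$. Since $u$ is nonincreasing, Fact 2.3 gives
$$\Pr\big[N_r=i,\ \theta u(\theta)\ge y(i+1)\big]\le e^{(i+1)(1-0.315y)}\le e^{-y(i+1)/5}.$$
Summing over $i$ gives $\Pr[Y_r\ge1+y]\le2e^{-y/5}$. ∎

For a vertex set $Q$, we measure how late its vertices are by
$$\Lambda_Q=\sup_{0\le t\le1}\big(t|Q|-2|Q\cap V(t)|\big)\ \ge 0.$$
Summing over the optimal clusters, we define
$$\Lambda=2L+\frac1{h+1}\sum_Q(\Lambda_Q-2L)^+ .$$

**Lemma 5.4** (Optimal Clusters Are Not Very Late). *Any $x\ge1$ optimal clusters satisfy $\sum\Lambda_Q\le(x+h)\Lambda$. Moreover, $\|\Lambda\|_p=O(L)$.*

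*Proof.* The sum is at most $2Lx+(h+1)(\Lambda-2L)\le(x+h)\Lambda$.

For the norm, let $Q'=Q\setminus A$, so that $\Lambda_Q\le2+\Lambda_{Q'}$. Suppose $\Lambda_{Q'}>y\ge0$. Then for some integer $i\ge0$, at most $i$ vertices of $Q'$ arrive before time $(y+2i)/|Q'|<1$. The number of such arrivals is binomial with mean $y+2i$. By Fact 2.3,
$$\Pr[\Lambda_{Q'}>y]\le\sum_{i\ge0}e^{-0.63y-0.26i}\le5e^{-y/2}.$$
The variables $\xi_Q=(\Lambda_{Q'}+2-2L)^+$ are independent, and $\Pr[\xi_Q>y]\le5e^{-y/2}(h+1)/K$. There are at most $K$ of them, so $\sum_Q\mathbb E[\xi_Q^q]=O(h+1)$ for $1\le q\le p$. Expanding the $p$th power and grouping equal indices gives $\mathbb E[(\sum_Q\xi_Q)^p]=O((h+1)^p)$. Hence $\|\Lambda\|_p\le2L+O(1)$. ∎

An epoch contains at most one orphan. If epoch $r$ contains an orphan $j>K$ whose parent is a root, define
$$X_r=\frac{\theta_r\,(w_{\pi(j)}-16b)^+}{L+h}.$$
Otherwise let $X_r=0$. Rule (c) uses no coins, so $X_r$ is a function of the arrival times.

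**Lemma 5.5** (Orphans Choose Small Roots). *$\|X_r\|_p=O(1)$.*

*Proof.* Write $\theta=\theta_r$. We have $X_r=0$ unless $\theta\le1$ and $K$ roots arrive before time $\theta/2$. Condition on the identities and arrival times of such roots. This determines $P_1,\dots,P_K$.

For the other vertices, the conditioning says exactly that those in $P_i$ arrive after $\tau_i$, and that those outside $P_1\cup\dots\cup P_K$ arrive after $\tau_K$. So the non-pivot vertices of $P_i\setminus A$ are independent and uniform in $(\tau_i,1]$. Each lies in $V(\theta)$ with probability at least $\theta/2$, and in $V(2\theta)$ with probability at most $2\theta$. By Fact 2.3, except with probability $2Ke^{-y}$, every root $i$ satisfies
$$|P_i\cap V(\theta)|\ge\theta w_i/4-1-y,\qquad |P_i\cap V(2\theta)|\le4\theta w_i+3+y .$$
The orphan arrives between $\theta$ and $2\theta$. At that moment, its parent's pivot cluster has no more vertices than that of a root with final size $b$. Therefore $\theta(w_{\pi(j)}-16b)\le16+8y$. The numerator of $X_r$ thus has norm $O(\ln(eK))$, and $\ln(eK)=L+\ln(h+1)\le L+h$. ∎

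#### 5.3.2 Upper Bound on Uncovered Vertices and Late Pivot Clusters

In this subsection and the next, we fix arrival times that produce more than $K$ pivots.

**Definition 5.6.** A number $D$ is *admissible* if

1. $U\le D$;
2. $h/\theta_{r_0}\le D$; and
3. $w(H)\le D+2|H|\Lambda/\theta_r$ for every $r\ge r_0$ and every set $H$ of pivots that arrive at or after time $\theta_r/2$.

Define the *threshold time*
$$\sigma=\min_I\max_{v\in I}t_v,$$
where $I$ ranges over the independent sets of size $K+1$. The first $K+1$ pivots form such a set, so $\sigma\le\tau_{K+1}<2\theta_{r_0}$.

Let $m$ be the number of mistakes with both endpoints in $V(\sigma)$. Let $d=\sum_{v\in V(\sigma)}d_v$, where $d_v$ is the number of mistakes that contain $v$.

**Lemma 5.7** (Charging to Early Mistakes). *The number $D_1=2d+11m\Lambda/\sigma$ is admissible. If $K\ge2k$, then also $m\ge K^2/(4k)$.*

*Proof.* The set $S=V(\sigma)$ contains an independent set $I$ of size $K$. Every pair in $I$ that shares an optimal cluster is a mistake. By convexity there are at least $K(K/k-1)/2$ such pairs, which proves the second claim.

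*Counting mistakes in $S$.* If $I$ meets $k'$ optimal clusters, then it contains at least $K-k'$ mistakes, all of them non-edges. The number $K-k'$ is at least $h$, and it is at least the number of optimal clusters disjoint from $S$.

Call a vertex of $S$ *stolen* if its pivot lies in a different optimal cluster. The edge to its pivot is then a mistake inside $S$, and different stolen vertices give different edges. Hence
$$h\le m,\qquad \#\{\text{optimal clusters disjoint from }S\}+\#\{\text{stolen vertices}\}\le m.\tag{3}$$
Condition 2 follows, since $h/\theta_{r_0}\le 2m/\sigma$.

*Sizes of optimal clusters.* For an optimal cluster $Q$, let $s_Q$ be the arrival time of its first pivot if that pivot lies in $S$, and let $s_Q=\sigma$ otherwise. Every vertex of $Q\cap V(s_Q)$ is stolen, and $s_Q|Q|\le2|Q\cap V(s_Q)|+\Lambda_Q$. By (3), Lemma 5.4 and $\Lambda\ge2$, any $x$ optimal clusters with $s_Q\ge s$ have total size at most
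$$\frac{2m+(x+h)\Lambda}{s}\le\frac{(x+2m)\Lambda}{s}.\tag{4}$$

*Condition 1.* Call a vertex *exposed* if it forms a mistake with a vertex of $S$. At most $d$ vertices are exposed. Consider an unexposed vertex that is uncovered just before time $\sigma$. It is adjacent to no pivot in $S$, so its optimal cluster contains no pivot in $S$. Such a cluster has $s_Q=\sigma$, and it is either disjoint from $S$ or contains a stolen vertex. By (3) there are at most $m$ such clusters. Now (4) gives
$$U\le u(\sigma)\le d+3m\Lambda/\sigma .$$

*Condition 3.* Put $s=\theta_r/2>\sigma/4$. The pivots of $H$ outside $S$ contribute at most $u(\sigma)$ to $w(H)$. Consider a pivot $i\in H$ that lies in $S$, and an unexposed vertex $v\in P_i$. Since $v$ equals or is adjacent to pivot $i$, the two lie in the same optimal cluster $Q$. Since $v$ is adjacent to no earlier pivot, $i$ is the first pivot of $Q$. Hence $s_Q=\tau_i\ge s$. At most $|H|$ clusters arise in this way, so (4) gives
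$$w(H)\le u(\sigma)+d+(|H|+2m)\Lambda/s\le D_1+2|H|\Lambda/\theta_r. \qquad ∎$$

When $K$ is much larger than $k$, a simpler bound is better.

**Lemma 5.8.** *The number $D_2=4KY_{r_0-1}/\theta_{r_0}$ is admissible.*

*Proof.* We have $N_{r_0-1}\le K$, so $u(\theta_{r_0}/2)\le 2(K+1)Y_{r_0-1}/\theta_{r_0}\le D_2$. This gives conditions 1 and 3. Condition 2 holds because $h\le K$ and $Y_{r_0-1}\ge1$. ∎

#### 5.3.3 The Merging Cost for Fixed Arrival Times

We collect the fluctuations into one variable,
$$Z_r=\sum_{i\ge0}2^{-i}\,(Y_{r+i}+\Lambda)(1+X_{r+i}).$$
By Lemmas 5.3–5.5, $\|Z_r\|_p=O(L)$. Note also that $Z_r/\theta_r=\sum_{r'\ge r}(Y_{r'}+\Lambda)(1+X_{r'})/\theta_{r'}$ is nonincreasing in $r$.

**Lemma 5.9** (Merging Cost). *If $D$ is admissible, then in expectation over the choice of parents,*
$$\mathbb E[\mathrm{Merge}(\mathcal C_K)]=O\Big(\frac{D\,Z_{r_0}}{\theta_{r_0}}+\frac kK\,\mathrm{OPT}_k(\mathcal J)\Big).$$

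*Proof.* The parents are independent. Each $\pi(j)$ is uniform on a set $H_j$, which has size $\max(N_r,1)$ when $j$ is in epoch $r$.

For $i\le j$, write the size of cluster $i$ at level $j$ as $w_i+R_j(i)$. Let $W_j=w_j+R_j(j)$, which is the total size of the pivot clusters of $j$ and its descendants. Passing from level $j$ to level $j-1$ joins $W_j\cdot\big(w_{\pi(j)}+R_j(\pi(j))\big)$ new pairs.

Both $W_j$ and the function $R_j$ depend only on the parents of pivots after $j$, so they are independent of $\pi(j)$. Also $\sum_iR_j(i)\le U$ when $j>K$. Therefore
$$\mathbb E[\mathrm{Merge}(\mathcal C_K)]\le\mathbb E\sum_{j>K}W_j\,\frac{w(H_j)+U}{|H_j|}.\tag{5}$$
We bound this sum for every outcome of the parents.

Fix an epoch $r\ge r_0$, and let $\bar u=\min(U,u(\theta_r))$. A chain of parents contains at most two pivots of any one epoch. So the $W_j$ of the pivots $j>K$ in epoch $r$ sum to at most $2\bar u$. For these pivots, condition 1 and the definition of $Y_r$ give
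$$\bar u\le D,\qquad \bar u/|H_j|\le2Y_r/\theta_r .$$

*Pivots that are not orphans.* In epoch $r$ they all use the same set $H$, whose members arrive at or after time $\theta_r/2$. By conditions 1 and 3, they contribute at most
$$2\bar u\Big(\frac{2D}{|H|}+\frac{2\Lambda}{\theta_r}\Big)\le(8Y_r+4\Lambda)\frac D{\theta_r}.$$

*Orphans.* Suppose epoch $r$ has an orphan $j>K$. Then $N_r=0$, so $W_j\le\min(D,Y_r/\theta_r)$. In particular, $W_jU\le Y_rD/\theta_r$. The orphan contributes $W_j(w_{\pi(j)}+U)$ to (5).

If $\pi(j)$ is not a root, then $w_{\pi(j)}\le U$, and the contribution is at most $2Y_rD/\theta_r$. If $\pi(j)$ is a root, then $w_{\pi(j)}\le16b+(L+h)X_r/\theta_r$. By condition 2,
$$W_j(L+h)\le DL+Y_rh/\theta_r\le D(\Lambda+Y_r).$$
In this case the contribution is at most $16W_jb+(Y_r+\Lambda)(1+X_r)D/\theta_r$.

*The terms $W_jb$.* Summed over $r\ge r_0$, all other terms total $O(DZ_{r_0}/\theta_{r_0})$. If $b\le U$, then $W_jb\le Y_rD/\theta_r$, and these terms obey the same bound.

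Suppose $b>U$. Pivots $j>K$ whose parents are roots have disjoint sets of descendants, so the terms $W_jb$ sum to at most $Ub$. Take an optimal $k$-clustering of $\mathcal J$ that splits no clique (Fact 2.2). It joins at least $h$ pairs of root cliques, and each such pair costs at least $b^2\ge Ub$. If it joins no such pair, then every cluster contains a root clique, and the other $U$ vertices pay at least $b$ each. In either case,
$$Ub\le\frac{\mathrm{OPT}_k(\mathcal J)}{\max(h,1)}\le\frac{2k}K\,\mathrm{OPT}_k(\mathcal J). \qquad ∎$$

#### 5.3.4 Summing over Epochs

Let $\rho$ be the epoch that contains $\sigma$. The next lemma lets us evaluate our bounds at this random epoch while losing only a constant.

**Lemma 5.10** (Threshold Lemma). *Let $A$ be a set of one or two vertices. Let $(F_r)_{r\in\mathbb Z}$ be nonnegative functions of the arrival times with $\|F_r\|_2\le z$ for all $r$. Then*
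$$\mathbb E\big[\mathbf 1[A\subseteq V(\sigma)]\ \sigma^{-|A|}\,F_\rho\big]=O(z).$$

*Proof.* Let $\sigma_A=\min_I\max_{v\in I\setminus A}t_v$ be the threshold time when $A$ is present from the start. It is independent of the arrival times of $A$.

If $A\subseteq V(\sigma)$, then $\sigma_A=\sigma$. Indeed, $\sigma_A\le\sigma$ always holds, and if $\sigma_A<\sigma$ then the set $I$ attaining $\sigma_A$ lies entirely in $V(\sigma)$, a contradiction. If $A$ is itself one of the sets $I$, then $A\subseteq V(\sigma)$ is impossible. So we may assume that $\sigma_A>0$ almost surely.

Let $a_r$ be the probability that $\sigma_A$ lies in epoch $r$. The event $A\subseteq V(2\theta_r)$ has probability at most $(2\theta_r)^{|A|}$. We condition on the arrival times of $A$ and apply Cauchy–Schwarz. The expectation in the lemma is then at most
$$\sum_r\theta_r^{-|A|}\ \mathbb E\big[\mathbf 1[A\subseteq V(2\theta_r)]\ \mathbf 1[\sigma_A\text{ lies in epoch }r]\ F_r\big]\le4z\sum_r\sqrt{a_r}.$$

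We bound the last sum following [BT87]. Let $q(t)=\Pr[\sigma_A\ge t]$. For $t\le1$, this is the probability that a random subset of $V\setminus A$ of density $t$ contains none of the sets $I\setminus A$. The union of two independent such subsets has density at most $2t$, and it avoids all the sets $I\setminus A$ only if both do. Since also $q(t)=0$ for $t>1$, we get $q(2t)\le q(t)^2$ for all $t>0$.

Let $r^*$ be the least $r$ with $q(\theta_r)\le1/2$. For all $i\ge0$,
$$a_{r^*+i}\le q(\theta_{r^*+i})\le2^{-2^i},\qquad a_{r^*-2-i}\le1-q(\theta_{r^*-1-i})\le1-2^{-2^{-i}}\le2^{-i}.$$
Together with $a_{r^*-1}\le1$, this gives $\sum_r\sqrt{a_r}=O(1)$. ∎

We apply the lemma to each vertex $v$, with weight $d_v$, and to each mistake. Since $\sum_vd_v=2\,\mathrm{OPT}_k$, the hypothesis $\|F_r\|_2\le z$ yields
$$\mathbb E\Big[\frac{d\,F_\rho}{\sigma}\Big]=O(z)\,\mathrm{OPT}_k,\qquad \mathbb E\Big[\frac{m\,F_\rho}{\sigma^2}\Big]=O(z)\,\mathrm{OPT}_k .\tag{6}$$

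#### 5.3.5 Proof of Theorem 3

By (1) and Fact 2.1, it suffices to show that
$$\mathbb E[\mathrm{Merge}(\mathcal C_K)]=O\Big(\frac kKL^2\Big)\mathrm{OPT}_k.\tag{7}$$
Arrival times that produce at most $K$ pivots contribute nothing. For the others we use Lemma 5.9. Its second term is within the bound (7), because $\mathbb E[\mathrm{OPT}_k(\mathcal J)]\le4\,\mathrm{OPT}_k$ by (1) and Fact 2.1. For its first term, recall that $\rho\le r_0$ and $\theta_\rho>\sigma/2$.

**Case 1: $K<2k$.** We take $D=D_1$. Since $Z_r/\theta_r$ is nonincreasing,
$$\frac{D_1Z_{r_0}}{\theta_{r_0}}\le\frac{2D_1Z_\rho}{\sigma}=\frac{4d\,Z_\rho}{\sigma}+\frac{22m\,\Lambda Z_\rho}{\sigma^2}.$$
We have $\|Z_r\|_2=O(L)$ and $\|\Lambda Z_r\|_2\le\|\Lambda\|_4\|Z_r\|_4=O(L^2)$. By (6), the right side has expectation $O(L^2)\,\mathrm{OPT}_k$. Since $k/K>1/2$, this proves (7).

**Case 2: $K\ge2k$.** Now $L=O(1)$, and we take $D=D_2$. Let
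$$F_r=\sum_{i\ge0}4^{-i}\,Y_{r+i-1}Z_{r+i},$$
so that $\|F_r\|_2=O(1)$. Lemma 5.7 gives $K\le4(k/K)m$. Hence
$$\frac{D_2Z_{r_0}}{\theta_{r_0}}=\frac{4K\,Y_{r_0-1}Z_{r_0}}{\theta_{r_0}^2}\le\frac{4KF_\rho}{\theta_\rho^2}\le 64\,\frac kK\cdot\frac{mF_\rho}{\sigma^2}.$$
By (6), the right side has expectation $O(k/K)\,\mathrm{OPT}_k$. This proves (7), and with it the theorem. ∎

*Proof of Corollary 4.* Group the values of $k$ with $\mathrm{OPT}_k>0$ according to $\lfloor\log_2\mathrm{OPT}_k\rfloor$. There are $O(\log n)$ groups. Let $k_0$ be the least member of a group. Since $\mathrm{Merge}(\mathcal C_k)$ is nonincreasing in $k$, every $k$ in the group satisfies
$$\frac{\mathrm{Cost}(\mathcal C_k)}{\mathrm{OPT}_k\ln^2(ek)}\le 2\,\frac{\mathrm{Cost}(\mathcal P)+\mathrm{Merge}(\mathcal C_{k_0})}{\mathrm{OPT}_{k_0}\ln^2(ek_0)}.$$
The right side has expectation $O(1)$ by Fact 2.1 and (7). Summing over the groups proves the claim. ∎
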